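# A Short Proof of the Transition-Point Bounds in Continuous DAG Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact path following for continuous DAG learning passes from one analytic regime to the next at transition points. Li, Wang, and Gan [2026, Theorem 6.1] bound the number of these points for NOTEARS, DAGMA, and GOLEM. We give a short, elementary proof of their theorem with the same bounds. For NOTEARS and DAGMA, we extend the inverse regularization parameter to the whole real line and count the gaps between transitions. The count needs no segment formulas, no continuity of the path, and no exclusion of opposite sign patterns. For GOLEM, the stated inequality holds for every data matrix. The original proof additionally asserts that its right-hand side is almost surely finite. We give a counterexample to that assertion, and prove instead that any bounded region contains only finitely many regular segments.

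## 1 Introduction

**Paths in Continuous DAG Learning.** NOTEARS [Zheng et al., 2018], GOLEM [Ng et al., 2020], and DAGMA [Bello et al., 2022] estimate a directed acyclic graph (DAG) by optimizing an $\ell_1$-penalized score over real matrices. As the penalty varies, the stationary points trace a regularization path. The Finite Analytic Stratification theorem of Li et al. [2026] is the global result behind their path-following method. It limits the number of transition points over all stationary branches at once.

**Technical Challenges.** Once a topological order is fixed, each column of NOTEARS or DAGMA is a Lasso problem. The work lies in counting its transitions, including when variables outnumber samples. The existing proof [Li et al., 2026, Appendix L.1] imposes four families of genericity conditions and solves each regime with an inverse Gram matrix. It then rules out persistently tight constraints, bounds the support size, proves uniqueness, proves continuity, and shows that opposite sign patterns cannot both occur.

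**Our Contributions.** We use the parameter $t=1/(n\lambda)$ and allow it to be negative. One family of determinants gives both uniqueness and finiteness of the set of critical parameters. Different gaps in this set have different sign patterns, and the symmetry $t\mapsto -t$ halves the count. Theorems 3.1 and 4.1 together are Theorem 6.1 of Li et al. Their complete proofs occupy Appendices A–D and use no result of that paper. Propositions 4.2 and 4.3 are supplements that correct the additional finiteness assertion for GOLEM.

### 1.1 Related Work

**Complexity of the Lasso path.** The closest earlier argument is that of Mairal and Yu [2012], who obtain $(3^k+1)/2$ segments for $k$ predictors under a rank assumption. They use segment formulas and a separate argument against opposite signs, and Li et al. take the same route. We retain two known ideas: a sign pattern cannot be revisited [Osborne et al., 2000, Mairal and Yu, 2012], and general position implies uniqueness [Tibshirani, 2013]. Rescaling the response is also known, and Mairal and Yu use negative scale factors in their lower-bound construction. Here that symmetry supplies the upper bound. The reduction to topological orders and the treatment of their common terminal point follow Li et al.

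**Nonconvex stationary paths.** Wei et al. [2020] express optimality under acyclicity through forbidden edges. Gebken et al. [2021] classify kinks of nonconvex regularization paths. Tame geometry is an established source of finiteness results in optimization. For example, Drusvyatskiy et al. [2015] prove generic nondegeneracy under linear perturbations of the objective. Perturbing the data in GOLEM need not have the same effect.

## 2 Preliminaries

**DAG Models.** Let $X\in\mathbb R^{n\times d}$ have columns $x_1,\dots,x_d$, and let $X_F$ collect the columns indexed by $F\subseteq[d]=\{1,\dots,d\}$. For $W\in\mathbb R^{d\times d}$, put $B=W\odot W$. NOTEARS and DAGMA minimize
$$
\frac1{2n}\|X-XW\|_F^2+\lambda\|W\|_1
$$
subject to the vanishing of, respectively,
$$
h(W)=\operatorname{tr}e^B-d=\sum_{m\ge1}\frac{\operatorname{tr}B^m}{m!},
\qquad
-\log\det(I-B/\gamma)=\sum_{m\ge1}\frac{\operatorname{tr}B^m}{m\gamma^m}.
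$$
The second function is considered where $B$ has spectral radius below a fixed $\gamma>0$. Each trace is a sum of nonnegative weights of closed walks. Both constraints therefore say exactly that the support of $W$ is acyclic, with loops counted as cycles.

GOLEM minimizes $L(W)+\lambda_2h(W)+\lambda_1\|W\|_1$, where $\lambda_1,\lambda_2>0$ and
$$
L(W)=\frac d2\log\|X-XW\|_F^2-\log|\det(I-W)|.
$$
Its domain is the open set where both logarithms are finite. Along the $\lambda_q$-path, $q\in\{1,2\}$, we write $\lambda=\lambda_q$ and fix the other parameter.

**Regularization Path.** Each objective has the form $f+\alpha\|W\|_1$ with $f$ analytic. Here $\alpha=\lambda$ for NOTEARS and DAGMA, and $\alpha=\lambda_1$ for GOLEM. Write $G=\nabla_Wf$ and $S=\operatorname{supp}W$, and let $H_S$ be the Hessian of $f$ in the coordinates $S$.

For NOTEARS and DAGMA, an entry $e\in[d]^2$ is *admissible* if $S\cup\{e\}$ is acyclic. For GOLEM, every entry is admissible. As in Li et al., a feasible $W$ is *stationary* if the objective has nonnegative one-sided derivative in every feasible direction. This is equivalent to
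$$
-G_e\in\alpha\,\partial|W_e|\qquad\text{for every admissible }e, \tag{1}
$$
where $\partial|w|=\{\operatorname{sign}w\}$ for $w\ne0$ and $\partial|0|=[-1,1]$. Indeed, an admissible entry can be moved alone in either direction, a feasible direction moves only admissible entries, and the directional derivative is a sum over entries. Let $\Gamma$ be the set of all stationary pairs $(W,\lambda)$.

**Definition 2.1 (Transition Point).** An admissible entry $e$ is *tight* if $W_e=0$ and $|G_e|=\alpha$. A point of $\Gamma$ is *regular* if it has no tight entry and $H_S$ is nonsingular, the empty matrix being nonsingular. Every other point of $\Gamma$ is a *transition point* (TP).

This is the criterion used in Appendices D and H of Li et al. Their verbal definition also mentions changes of topological order. The next lemma shows that such events, as well as edge deletions, can occur only at the points we count.

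**Lemma 2.2 (Local Regime).** *Near a regular point, $\Gamma$ consists of regular points and is the graph of an analytic map $\lambda\mapsto W(\lambda)$ with constant support and signs.*

## 3 Transition Points for NOTEARS and DAGMA

The number of vectors in $\{-1,0,1\}^k$ with at most $n$ nonzero entries is
$$
N_k=\sum_{r=0}^{\min(n,k)}2^r\binom kr .
$$

**Theorem 3.1 (Transition Bound; Li et al., 2026).** *If $\operatorname{vec}(X)$ has a Lebesgue density, then almost surely, for each of NOTEARS and DAGMA,*
$$
\#\{\text{TPs with }0<\lambda<\infty\}\le 1+d!\left[\frac12\sum_{k=0}^{d-1}(N_k-1)-1\right].
$$

Call $X$ *generic* if
$$
\det\big[\,X_E^\top X_F\ \big|\ \sigma\,\big]\ne0 \tag{2}
$$
whenever $F\subset E\subseteq[d]$, $|E|=|F|+1\le n+1$, and $\sigma\in\{\pm1\}^E$. Each determinant is a polynomial in $X$. It equals $\pm1$ when the columns in $F$ are orthonormal and the remaining column in $E$ is zero. Since a nonzero polynomial vanishes on a null set, $X$ is generic almost surely.

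Fix a node $j$ and a set $P\subseteq[d]\setminus\{j\}$ of $k$ candidate parents. For every **real** $t$, consider the following system in $u\in\mathbb R^P$:
$$
\theta=t\,x_j-X_Pu,\qquad x_i^\top\theta\in\partial|u_i|\quad(i\in P). \tag{3}
$$
Call $t$ *critical* if a solution has $u_i=0$ and $|x_i^\top\theta|=1$ for some $i\in P$.

**Lemma 3.2 (One-Column Count).** *Let $X$ be generic. For each $t\in\mathbb R$, system (3) has exactly one solution $u(t)$, and the columns indexed by its support are linearly independent. At most $(N_k-1)/2$ positive values of $t$ are critical.*

Negative values of $t$ have no role in estimation. They serve to produce the factor $1/2$: the two half-lines share one supply of $N_k$ sign patterns and contain equally many critical values.

## 4 Transition Points for GOLEM

Fix $q\in\{1,2\}$ and $M<\infty$, and restrict the path to $0<\lambda<\Lambda$, where $\Lambda\le\infty$. Li et al. take $\Lambda$ to be their zero-solution threshold for $q=1$ and a user-chosen endpoint for $q=2$. They assume that the branches satisfy $\|W\|_F\le M$.

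Let $\Gamma_{S,s}$ consist of the points of $\Gamma$ with $\|W\|_F\le M$, support $S$, and signs $s\in\{\pm1\}^S$. For $e\notin S$ and $\sigma=\pm1$, put
$$
\begin{aligned}
Z^{(q)}_{e,\sigma,S,s}&=\{(W,\lambda)\in\Gamma_{S,s}: G_e=-\sigma\lambda_1\},\\
Y^{(q)}_{S,s}&=\{(W,\lambda)\in\Gamma_{S,s}:\text{no entry is tight and }\det H_S=0\}.
\end{aligned}
$$
These are the sets in Appendix A.2 of Li et al. To recover their displays, insert
$$
G=-\frac{d\,X^\top(X-XW)}{\|X-XW\|_F^2}+(I-W)^{-\top}+2\lambda_2W\odot(e^B)^\top \tag{4}
$$
into (1), and substitute $\lambda_1=-\sigma G_e$ in $Z^{(1)}$. The last term of (4) vanishes at zero entries.

**Theorem 4.1 (Transition Bound, GOLEM; Li et al., 2026).** *For every $X$, the number of TPs with $\|W\|_F\le M$ along the $\lambda_q$-path is at most*
$$
\sum_{e\in[d]^2}\ \sum_{\sigma=\pm1}\ \sum_{S\subseteq[d]^2\setminus\{e\}}\ \sum_{s\in\{\pm1\}^S}\#Z^{(q)}_{e,\sigma,S,s}
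\;+\sum_{\varnothing\ne S\subseteq[d]^2}\ \sum_{s\in\{\pm1\}^S}\#Y^{(q)}_{S,s}.
$$

This inequality follows from the same case distinction as in Li et al. and needs no randomness. Their Appendix L.2 goes on to assert that every $Z$ and $Y$ is almost surely finite. The argument invokes parametric transversality, at their equation (41), without verifying its rank hypothesis. The assertion is false in that generality.

**Proposition 4.2 (A Continuum of Transition Points).** *Let $n=1$ and $d=2$, and let $X$ be standard Gaussian. Consider the $\lambda_2$-path with $\lambda_1=1$ and $\Lambda<\infty$. Every stationary point satisfies $\|W\|_F\le M:=2(1+\Lambda)$. With positive probability, there is a TP at every $\lambda_2\in(0,\Lambda)$, and one of the sets $Z^{(2)}$ is infinite.*

The following replacement holds for all data.

**Proposition 4.3 (Finitely Many Regular Segments).** *For every $X$ and either GOLEM path, the regular points with $\|W\|_F<M$ form finitely many analytic arcs. Each arc is a graph over an open $\lambda$-interval with constant support and signs. The closures of these arcs contain finitely many TPs. Moreover, the set of all TPs with $\|W\|_F\le M$ has finitely many connected components.*

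Under the boundedness assumption of Li et al., enlarging $M$ covers all the branches. Only finitely many points can then begin or end a regular segment, and the total number of TPs is finite whenever they are isolated. No lower bound on the residual or on $|\det(I-W)|$ is required.

## 5 Discussion

The NOTEARS and DAGMA bound reduces to counting gaps in a symmetric finite subset of the real line. The GOLEM inequality reduces to listing the two ways in which regularity can fail.

**Limitations & Future Directions.** Our counterexample uses one sample and one special value of $\lambda_1$. We do not decide whether all the sets $Z$ and $Y$ are almost surely finite along the $\lambda_1$-path, or when $n\ge d$. Neither inequality depends on that question. Proposition 4.3 gives no explicit bound on the number of arcs.

## A Proof of Lemma 2.2

*Proof.* Let $(W,\lambda)$ be regular with support $S$. Every nearby feasible $W'$ keeps the signs of $W$ on $S$, so each entry admissible for $W'$ is admissible for $W$. By continuity, those outside $S$ still satisfy $|G_e|<\alpha$. Hence, near $(W,\lambda)$, feasibility and (1) are equivalent to
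$$
W'_{S^c}=0,\qquad G_S+\alpha\operatorname{sign}(W_S)=0.
$$
The Jacobian in the coordinates $S$ is $H_S$, which stays nonsingular nearby. The analytic implicit function theorem gives the claim. $\square$

## B Proof of Lemma 3.2

*Proof.* For $F\subsetneq[d]$ with $|F|\le n$, condition (2) gives two facts.

- **(a)** The columns of $X_F$ are independent. Otherwise $X_Fv=0$ with $v\ne0$ gives a kernel vector $(v,0)$ of the matrix in (2).
- **(b)** No vector $\theta=X_Fv$ satisfies $|x_i^\top\theta|=1$ for all $i\in F$ and for one further index. Otherwise $(v,-1)$ is a kernel vector, with $\sigma=X_E^\top\theta$.

*Uniqueness.* System (3) is the optimality condition of the coercive convex function $\frac12\|tx_j-X_Pu\|^2+\|u\|_1$, so a solution exists. For two solutions at the same $t$, monotonicity of $\partial|\cdot|$ gives
$$
0\le(u-u')^\top X_P^\top(\theta-\theta')=-\|\theta-\theta'\|^2 .
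$$
Thus $\theta=\theta'$, and both solutions are supported in $J=\{i\in P:|x_i^\top\theta|=1\}$. If $|J|>n$, then $n$ of these columns span $\mathbb R^n$ by (a), contradicting (b). So $|J|\le n$, the columns of $X_J$ are independent by (a), and $u=u'$.

*Finiteness.* Label a critical $t$ by $(F,i,\sigma)$, where $F=\operatorname{supp}u(t)$, the index $i\notin F$ witnesses criticality, and $\sigma=X_{F\cup\{i\}}^\top\theta$ is a vector of signs. If $t\ne t'$ had the same label, then
$$
\theta^*=\frac{t'\theta-t\theta'}{t'-t}
$$
would lie in the span of $X_F$, because $x_j$ cancels. It would also satisfy $X_{F\cup\{i\}}^\top\theta^*=\sigma$, contradicting (b). Hence the set $T$ of critical values is finite.

*Counting gaps.* Suppose that $t,t'\notin T$ and $\operatorname{sign}u(t)=\operatorname{sign}u(t')$. Every convex combination of the two triples $(t,u,\theta)$ keeps these signs. It satisfies $x_i^\top\theta=\operatorname{sign}u_i$ on the support and $|x_i^\top\theta|<1$ elsewhere in $P$. By uniqueness, no critical value lies between $t$ and $t'$.

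Choose one point in each of the $|T|+1$ intervals of $\mathbb R\setminus T$. Their sign vectors are distinct, so $|T|+1\le N_k$. Finally, negating $(t,u,\theta)$ preserves (3) and criticality, so $T=-T$. At most $|T|/2\le(N_k-1)/2$ critical values are positive. $\square$

## C Proof of Theorem 3.1

*Proof.* If $d=1$, no entry is admissible and both sides are zero. Let $d\ge2$. Almost surely, $X$ is generic and $\lambda_{\max}:=\max_{i\ne j}|x_i^\top x_j|/n$ is positive.

Fix an order $\pi$ of $[d]$, and let $P_j$ be the set of predecessors of $j$. Call $(i,j)$ a *forward* entry if $i\in P_j$. For $W$ supported on forward entries, set $t=1/(n\lambda)$ and $u=tW_{P_j,j}$. Then $x_i^\top\theta=-G_{ij}/\lambda$, so (1) on the forward entries of column $j$ is exactly (3).

By Lemma 3.2, for each $\lambda>0$ there is exactly one such matrix $W^\pi(\lambda)$ satisfying (1) on all forward entries. Let $C_\pi$ be the set of pairs $(W^\pi(\lambda),\lambda)$ with a tight forward entry. The sets $P_j$ have sizes $0,\dots,d-1$, so the lemma also gives
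$$
|C_\pi|\le K:=\frac12\sum_{k=0}^{d-1}(N_k-1).
$$

Now let $(W,\lambda)$ be a TP. For any topological order $\pi$ of $S$, all forward entries are admissible, so $W=W^\pi(\lambda)$. The matrix $H_S$ is block diagonal, and its blocks are $1/n$ times the Gram matrices of the parent sets. These are nonsingular by Lemma 3.2. Hence some admissible entry $e$ is tight. Choosing $\pi$ to be a topological order of $S\cup\{e\}$ puts $(W,\lambda)$ in $C_\pi$.

Every order makes one of $(i,j)$ and $(j,i)$ forward when $i\ne j$, so every $C_\pi$ contains $(0,\lambda_{\max})$. Therefore
$$
\#\{\text{TPs}\}\le\Big|\bigcup_\pi C_\pi\Big|\le1+d!\,(K-1).\qquad\square
$$

## D Proof of Theorem 4.1

*Proof.* Take a TP in $\Gamma_{S,s}$. If an entry $e$ is tight, then $e\notin S$ and the point lies in $Z^{(q)}_{e,\sigma,S,s}$ with $\sigma=-G_e/\lambda_1$. Otherwise $H_S$ is singular, so $S\ne\varnothing$ and the point lies in $Y^{(q)}_{S,s}$. Summing cardinalities gives the bound. $\square$

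## E Proof of Proposition 4.2

*Proof.* We first check boundedness. Put $Q=e^B$. The power series gives $Q_{ii}\le1+(BQ)_{ii}$, and nonnegativity gives $B_{ii}Q_{ii}\le(BQ)_{ii}$. Therefore
$$
2W_{ii}Q_{ii}\le(1+B_{ii})Q_{ii}\le1+2(BQ)_{ii},
$$
and so
$$
\langle\nabla h,I-W\rangle=2\sum_i\big(W_{ii}Q_{ii}-(BQ)_{ii}\big)\le d.
$$
The first two terms of (4) give $\langle\nabla L,I-W\rangle=-d+d=0$. At a stationary point, $\nabla L+\lambda_2\nabla h+\lambda_1V=0$ for some $V\in\partial\|W\|_1$. Pairing with $I-W$ yields
$$
\lambda_1\|W\|_1=\lambda_1\operatorname{tr}V+\lambda_2\langle\nabla h,I-W\rangle\le d(\lambda_1+\lambda_2).
$$
For $d=2$ and $\lambda_1=1$, this gives $\|W\|_F\le\|W\|_1\le2(1+\Lambda)$.

With positive probability, $X=c\,(1,\,1+a)$ for some $c\ne0$ and $0<a<1$. Take
$$
W=\begin{pmatrix}0&a\\0&0\end{pmatrix}.
$$
Then $X-XW=c\,(1,1)$, $\det(I-W)=1$, and $\nabla h(W)=0$. For every $\lambda_2$, formula (4) gives
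$$
G=-\begin{pmatrix}1&1\\1+a&1+a\end{pmatrix}+\begin{pmatrix}1&0\\a&1\end{pmatrix}
=\begin{pmatrix}0&-1\\-1&-a\end{pmatrix}.
$$
Thus (1) holds with $\alpha=1$, and the entry $(2,1)$ is tight. All points of $\{W\}\times(0,\Lambda)$ are TPs and lie in $Z^{(2)}_{(2,1),+1,\{(1,2)\},+1}$. $\square$

## F Proof of Proposition 4.3

We use a classical fact [Łojasiewicz, 1964; see Bierstone and Milman, 1988, Section 2].

> A bounded subset of $\mathbb R^m$ defined by a finite Boolean combination of conditions $g=0$ and $g>0$, with each $g$ real analytic on all of $\mathbb R^m$, has finitely many connected components.

*Proof.* Substitute $\lambda=\tau/(1-\tau)$ with $0<\tau<1$, and put
$$
D=(1-\tau)\,\|X-XW\|_F^2\,\det(I-W)^2 .
$$
The GOLEM domain is given by $D>0$. After multiplication by a power of $D$, each of $\lambda$, $G_e$, and $\det H_S$ extends analytically to all $(W,\tau)\in\mathbb R^{d^2+1}$.

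Let $R$ be the set of regular points with $\|W\|_F<M$. Splitting by support and signs and clearing denominators, we can apply the quoted fact to $R$, to each set $R\cap\{W_e=c\}$, and to the TPs with $\|W\|_F\le M$. All of these sets have finitely many components.

Let $C$ be a component of $R$. By Lemma 2.2, it is a connected analytic curve with local coordinate $\lambda$ and with constant support and signs. Any two of its points are joined by a simple arc in $C$. Along that arc, $\lambda$ is continuous and locally injective, hence strictly monotone. So $C$ is the graph of an analytic map on an open interval.

Each bounded coordinate $W_e(\lambda)$ has a limit at each end of this interval. Otherwise, choose $c$ strictly between its lower and upper limits. Then $C\cap\{W_e=c\}$ has infinitely many components, each of which is a component of $R\cap\{W_e=c\}$, a contradiction. The closure of $C$ therefore adds at most two points. Since there are finitely many components $C$, their closures contain finitely many TPs. $\square$
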